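\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Alt}{Alt}

\title{Near-Optimal Concentration Inequalities\\ under an Arbitrary Permutation Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much concentration follows from distributional symmetry alone. Let $X\in[-1,1]^N$ have a law that is invariant under a permutation group $G$, and let the weights $w$ sum to zero on each orbit. Every subgroup of $G$ gives an elementary lower bound on the best constant in a Hoeffding inequality for $\ip{w}{X}$. We prove that, for every $G$ and every $w$, the largest of these lower bounds is correct up to a factor $O(\log N)$. This factor cannot be improved, and a bound of the same quality can be computed in polynomial time. The characterization persists under variance constraints on the data.

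We also compare sums of invariant vector-valued data with sums of independent resampled terms, which gives a matrix Bernstein inequality for every group. Finally, we prove a converse to the known bounds for exchangeable data: a transitive group that satisfies Hoeffding's inequality with variance inflation at most $\sqrt N/(20\log N)$ must make blocks of the data exchangeable.
\end{abstract}

\tableofcontents

\section{Introduction}

Hoeffding's inequality controls a weighted sum
\[
Z=\ip{w}{X}=w_1X_1+\cdots+w_NX_N
\]
of independent variables in $[-1,1]$ through the single number $\norm{w}_2$. Barber \cite{Barber} showed that independence can be traded for a symmetry. If $X$ is exchangeable and the weights sum to zero, the same bound holds up to a factor tending to one. Cheng and Barber \cite{CB} went on to tensors whose modes can be permuted separately, and to exchangeable sequences of matrices. They closed by asking for concentration bounds under a general group action, with cyclic symmetry as an example.

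We take up this question in a strong form: \emph{given a permutation group and a weight vector, what is the best Hoeffding bound that invariance implies?} Let $G$ be any group of permutations of $[N]$ that preserves the law of $X$. We treat two settings.
\begin{enumerate}
\item \textbf{Weighted sums of scalars.} Suppose $w$ sums to zero on each orbit of $G$, and let $\sigma_G(w)$ be the smallest sub-Gaussian constant of $Z$ that is valid for all invariant $X\in[-1,1]^N$. For a subgroup $H$, let $P_H$ average a vector over the orbits of $H$. Our main theorem states that
\begin{equation}\label{eq:main}
\theta_G(w)\le\sigma_G(w)\le\frac{2+\log N}{\sqrt2}\,\theta_G(w),
\qquad
\theta_G(w):=\max_{H<G}\frac{\norm{P_Hw}_1}{\sqrt{2\log[G:H]}},
\end{equation}
where the maximum is over proper subgroups. The lower bound only records that a uniform element of $G$ falls in $H$ with probability $1/[G:H]$. The upper bound says that, up to the logarithm, there is no other obstruction to concentration.
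\item \textbf{Matrix-valued data.} Here $Z=\sum_i f_i(X_i)$ for arbitrary matrix-valued functions $f_i$, such as $f_i(X_i)=W_iX_i$. We show that the matrix Bernstein inequality holds after inflation by a constant multiple of one combinatorial parameter $\beta(G)$.
\end{enumerate}

Table~\ref{tab} lists some symmetries that are covered. Sections~\ref{sec:scalar} and~\ref{sec:matrix} state the results for the two settings. Section~\ref{sec:impl} identifies the transitive groups that concentrate as well as exchangeability does, and Section~\ref{sec:appl} gives two applications. The main proofs are in the appendix.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Data} & \textbf{Index set} & \textbf{Group} & $\beta(G)$\\
\midrule
Exchangeable sequence & $[N]$ & $S_N$ & $1$\\
Mode-exchangeable tensor & $[N_1]\times\cdots\times[N_K]$ & $S_{N_1}\times\cdots\times S_{N_K}$ & $\le N\sum_l 1/N_l$\\
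Exchangeable network & pairs from $[n]$ & $S_n$ & $\le 2(n-1)$\\
Cyclically invariant sequence & $\mathbb Z_N$ & $\mathbb Z_N$ & $N-1$\\
\bottomrule
\end{tabular}
\caption{Four symmetries and the parameter of Definition~\ref{def:beta}. In each row $N$ is the size of the index set. The first two rows are the settings of \cite{Barber,CB}.}\label{tab}
\end{table}

\subsection{Examples}

Two statistical problems, revisited in Section~\ref{sec:appl}, show why it matters to adapt both to the weights and to the group.

\begin{example}[Interaction contrasts]\label{ex:contrast}
To test for interaction in a multi-way table $X$, one computes $\ip{W}{X}$ for a tensor $W$ that sums to zero along every mode. A natural null hypothesis is that the levels of each factor are exchangeable. Two contrasts of equal Euclidean norm can then have very different null tails, and a bound based on that norm can be too conservative by a polynomial factor. We want to know which feature of $W$ sets the critical value.
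\end{example}

\begin{example}[Structured sampling designs]\label{ex:design}
Many designs draw a sample by applying a random symmetry to a fixed subset of the population. Cartesian sub-sampling of factor levels \cite{CB}, observing the pairs within a random set of vertices, and circular systematic sampling are all of this kind. We want one error bound for the sample mean that covers all such designs and allows matrix-valued responses.
\end{example}

\subsection{Related work}

For $G=S_N$, Hoeffding \cite{Hoeffding} compared unweighted sampling with and without replacement in the convex order. Barber \cite{Barber} handled signed weights by averaging a martingale of Waudby-Smith and Ramdas \cite{WSR} over all orderings of the data. Lee and Kim \cite{LK} reduced her variance inflation to $1+O(1/N)$. Cheng and Barber \cite{CB} applied the averaging argument to products of symmetric groups and to matrices. Their Bernstein bound for matrices assumes a commutativity condition. For $S_N$, a bound without that condition follows from Mackey et al.\ \cite{Mackey}.

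A second line of work treats Lipschitz functions on groups. It includes martingales along chains of subgroups \cite{Maurey,MS}, inequalities for groups that act locally \cite{LM,Samson}, and bounds through the mixing of random walks \cite{Chatterjee}. These results give sufficient conditions for concentration. We know of no earlier bound that comes with a nearly matching converse for every group and every weight vector. The closest analogue we know is abelian: Pisier's arithmetic characterization of Sidon sets, which are the sub-Gaussian sets of characters \cite{Pisier}.

Our proofs borrow several ideas. Writing a weighted sum as an average of martingales is the strategy of \cite{Barber,CB}. Lemma~\ref{lem:greedy} uses the familiar level-by-level bound for transport on a tree, and our algorithm is a perceptron iteration \cite{Novikoff}. The entropy argument for Theorem~\ref{thm:var} is related to the pinning lemma \cite{Montanari,RT} and to the entropic proof of Chang's inequality \cite{IMR}. The ordering step for Theorem~\ref{thm:cx} adapts one from contention resolution for matroids \cite{CVZ}. Theorem~\ref{thm:rigid} uses a bound of Mar\'oti \cite{Maroti}, and it alone depends on the classification of finite simple groups. Groups that are multiply transitive up to a block system, like those appearing there, are studied in \cite{Reid}.

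\subsection{Our contributions}

The main contribution is the characterization \eqref{eq:main}, together with the sharpness of its logarithm and a polynomial-time algorithm (Theorem~\ref{thm:main}). It rests on a Hoeffding bound that holds for every group and contains no logarithm (Theorem~\ref{thm:hoeffding}). Theorem~\ref{thm:var} extends the characterization to data of small variance.

Theorems~\ref{thm:cx} and~\ref{thm:bernstein} treat vector-valued and matrix-valued data under every group. They cover two further cases raised in \cite{CB}: mode-exchangeable arrays of matrices, and sums $\sum_iA_iW_iB_i$ with random pairs $(A_i,B_i)$. Theorem~\ref{thm:rigid} shows that, among transitive symmetries, a dimension-free Hoeffding inequality characterizes exchangeability of bounded blocks.

The arguments of \cite{Barber,CB} rely on an explicit formula for an average over all orderings, which is special to the symmetric group. We replace that formula by duality. Against any test vector, a greedy choice of ordering produces a martingale that does at least as well as $w$. A separating hyperplane argument then shows that $w$ is an average of such martingales.

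\paragraph{Notation}
Throughout, $G\le S_N$ is a nontrivial group, so $N\ge2$, and $\log$ is the natural logarithm. We write $x\circ g=(x_{g(1)},\dots,x_{g(N)})$. For $H\le G$, the orbit of $i$ is $Hi$, and $(P_Hx)_i=|Hi|^{-1}\sum_{l\in Hi}x_l$. Thus $P_H$ is the orthogonal projection onto the $H$-invariant vectors. For $B\subseteq[N]$, $G_B$ is the subgroup that fixes each element of $B$. We say that $B$ is \emph{pinned}, and note that $[G:G_B]\le N^{|B|}$. For a matrix, $\norm{\cdot}$ is the operator norm.

\section{Concentration inequalities for group-invariant vectors}\label{sec:scalar}

\begin{definition}[Invariance and the optimal Hoeffding constant]
A random family $X=(X_1,\dots,X_N)$ is \emph{$G$-invariant} if $X\circ g$ has the law of $X$ for all $g\in G$. A vector $w\in\R^N$ is \emph{centered} if $P_Gw=0$. For centered $w$, $\sigma_G(w)$ is the least $\sigma\ge0$ such that
\[
\E\exp\{\lambda\ip{w}{X}\}\le\exp\{\lambda^2\sigma^2/2\}
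\]
for all $\lambda\in\R$ and all $G$-invariant $X\in[-1,1]^N$.
\end{definition}

Invariance says nothing about the orbit averages $P_GX$, so deviations have to be measured from them. Since $\ip{w}{X-P_GX}=\ip{w-P_Gw}{X}$, it suffices to consider centered weights.

\subsection{The Hoeffding bound}

Pinning a set $B$ splits the orbits of $G$, and $w$ need not sum to zero on the pieces. The \emph{pinning profile} of $w$ is the largest imbalance that $k$ pins can create:
\[
\psi_w(k):=\max_{|B|\le k}\norm{P_{G_B}w}_1
=\max_{|B|\le k}\ \sum_{\text{orbits $O$ of $G_B$}}\Big|\sum_{i\in O}w_i\Big|.
\]

\begin{theorem}[\textbf{Hoeffding-type MGF bound under any group}]\label{thm:hoeffding}
Let $w$ be centered, and let $c_1,\dots,c_N\ge0$ satisfy $\psi_w(k)\le c_1+\cdots+c_k$ for all $k\in[N]$. Then $\sigma_G(w)\le\norm{c}_2$. Hence every $G$-invariant $X\in[-1,1]^N$ satisfies
\[
\Pp\Big\{\ip{w}{X}>\norm{c}_2\sqrt{2\log(1/\delta)}\Big\}\le\delta,\qquad\delta\in(0,1).
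\]
More generally, if $X_1,\dots,X_N$ are $G$-invariant symmetric $d\times d$ matrices with $\norm{X_i}\le1$, then
\begin{equation}\label{eq:trace}
\E\Tr\exp\Big\{\lambda\sum_iw_iX_i\Big\}\le d\exp\{\lambda^2\norm{c}_2^2/2\},\qquad\lambda\in\R.
\end{equation}
\end{theorem}

See Appendix~\ref{app:hoeffding} for the proof. The constant cannot be improved. Let $G$ swap the indices $2j-1$ and $2j$ independently for each $j$, and let $w=\frac12(u_1,-u_1,u_2,-u_2,\dots)$. We can take $c$ to be the decreasing rearrangement of $|u|$, padded with zeros. The theorem then gives the sharp sub-Gaussian constant $\norm{u}_2$ of a Rademacher sum.

\subsection{Optimality for every group and every weight}

\begin{theorem}[\textbf{Subgroups determine the optimal Hoeffding bound}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every $G\le S_N$ and every centered $w$,
\[
\theta_G(w)\le\sigma_G(w)\le\frac{2+\log N}{\sqrt2}\,\theta_G(w).
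\]
\item[(b)] For infinitely many $N$ there are $G$ and a centered $w\ne0$ with $\sigma_G(w)\ge\frac18\log N\cdot\theta_G(w)$.
\item[(c)] Given $w$ and generators of $G$, a deterministic algorithm using polynomially many arithmetic operations returns a number $\hat\sigma$ with
$\sigma_G(w)\le\hat\sigma\le\sqrt2\,(2+\log N)\,\theta_G(w)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The lower bound is witnessed by a tail event. If $H$ attains the maximum in \eqref{eq:main} and $\delta=1/[G:H]$, then some invariant $X$ has $\ip{w}{X}\ge\theta_G(w)\sqrt{2\log(1/\delta)}$ with probability at least $\delta$.

\subsection{The variance-adaptive bound}

The same principle holds when more is known about the size of the data. Let $\mathcal C\subset[0,\infty)^N$ be nonempty, compact, convex and $G$-invariant. Assume that $0\le z'\le z$ coordinatewise and $z\in\mathcal C$ imply $z'\in\mathcal C$. Set
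\[
\cX=\{x\in\R^N:(x_1^2,\dots,x_N^2)\in\mathcal C\},\qquad \norm{u}_{*}=\max_{x\in\cX}\ip{u}{x}.
\]
The Bernstein-type constraint $\{\norm{x}_\infty\le1,\ \norm{x}_2^2\le Nv\}$ has this form, as does every $\ell_q$ ball with $q\ge2$. Define $\sigma_{G,\cX}$ with $\cX$ in place of $[-1,1]^N$. Define $\theta_{G,\cX}$ and $\psi_{w,\cX}$ with $\norm{\cdot}_*$ in place of $\norm{\cdot}_1$.

\begin{theorem}[\textbf{Near-optimal MGF bound under variance constraints}]\label{thm:var}
For every $G$, every such $\cX$ and every centered $w$,
\[
\sigma_{G,\cX}(w)^2\le2\sum_{t=0}^{\lfloor\log_2N\rfloor}2^{-t}\,\psi_{w,\cX}(2^{t+2})^2 .
\]
Moreover, $\theta_{G,\cX}(w)\le\sigma_{G,\cX}(w)\le7\log N\cdot\theta_{G,\cX}(w)$.
\end{theorem}

We prove this in Appendix~\ref{app:var}.

\section{Concentration inequalities for matrix-valued data}\label{sec:matrix}

The results of this section depend on the group through the number of indices that a pin can detach from the bulk of their orbit.

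\begin{definition}[Pinning ratio]\label{def:beta}
For $B\subseteq[N]$, remove from each orbit of $G$ one largest orbit of $G_B$, and let $\ell(B)$ be the number of indices that remain. The \emph{pinning ratio} of $G$ is
\[
\beta=\beta(G):=\max_{B\neq\emptyset}\ \ell(B)/|B|.
\]
\end{definition}

Pinning an index that $G$ moves shows that $\beta\ge1$. For tensors, the indices that share no coordinate with a pinned index lie in one orbit of $G_B$. For networks, so do the pairs that share no vertex with a pinned pair. Counting the other indices gives the two bounds in Table~\ref{tab}.

Let $X_1,\dots,X_N$ be $G$-invariant with values in any measurable space. Let $f_1,\dots,f_N$ be measurable maps into a finite-dimensional real vector space. For $l\in Gi$, put
\begin{equation}\label{eq:array}
a(i,l)=f_i(X_l)-\frac1{|Gi|}\sum_{k\in Gi}f_i(X_k),\qquad\text{and let}\qquad Z=\sum_{i=1}^Na(i,i).
\end{equation}

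\subsection{Comparison with independent resampling}

\begin{theorem}[\textbf{Convex comparison under any group}]\label{thm:cx}
Let $\xi_i\sim\mathsf{Bernoulli}(1/(8\beta))$ and let $J_i$ be uniform on $Gi$, all independent of one another and of $X$. For every even convex function $\Phi$,
\[
\E\,\Phi(Z)\le\E\,\Phi\Big(16\beta\sum_{i=1}^N\xi_i\,a(i,J_i)\Big).
\]
\end{theorem}

Given $X$, the sum on the right has independent centered terms, of which $N/(8\beta)$ are selected on average. So $G$-invariant data carry an effective sample size of order at least $N/\beta$, in every norm and every dimension.

\subsection{The Bernstein bound}

Now let the $f_i$ take values in $\R^{p\times r}$. Define the empirical range $L=\max_{i,\,l\in Gi}\norm{a(i,l)}$ and the empirical variance
\[
v=\max\bigg\{\Big\|\sum_i\frac1{|Gi|}\sum_{l\in Gi}a(i,l)a(i,l)^\top\Big\|,\ \Big\|\sum_i\frac1{|Gi|}\sum_{l\in Gi}a(i,l)^\top a(i,l)\Big\|\bigg\}.
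\]

\begin{theorem}[\textbf{Bernstein-type bound for invariant matrix-valued data}]\label{thm:bernstein}
For all $\delta\in(0,1)$,
\[
\Pp\bigg\{\norm{Z}>8\sqrt{\beta v\log\frac{p+r}{\delta}}+\frac{16}{3}\beta L\log\frac{p+r}{\delta}\bigg\}\le\delta .
\]
\end{theorem}

No commutativity is assumed. Both theorems are proved in Appendix~\ref{app:matrix}.

\section{Theoretical implications}\label{sec:impl}

\subsection{Bounds in the Euclidean norm of the weights}

Let $\eta(G)=\sup_w\sigma_G(w)^2/\norm{w}_2^2$, where $w\neq0$ ranges over centered vectors. This is the factor by which Hoeffding's variance proxy must be inflated when independence is replaced by $G$-invariance.

\begin{corollary}[\textbf{The inflation factor of a group}]\label{cor:eta}
For every $G\le S_N$,
\[
\frac{\beta(G)}{2\log N}\le\eta(G)\le4\beta(G).
\]
\end{corollary}

The proof is in Appendix~\ref{app:eta}. For $S_N$ we get $\eta\le4$, where the specialized arguments of \cite{Barber,LK} give $1+o(1)$. For $K$-mode tensors we get $\eta\le4N\sum_l1/N_l$, within a factor $4K$ of the bound implied by \cite[Theorem 1]{CB}. For exchangeable networks we get $\eta\le8(n-1)$.

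\subsection{Connections to exchangeability}

Could a symmetry quite unlike exchangeability have a bounded inflation factor? For transitive groups it cannot, even if we allow the factor to grow almost like $\sqrt N$.

\begin{definition}[Block exchangeability]
A transitive group $G$ is \emph{block-exchangeable with block size $s$} if
\begin{enumerate}
\item[(i)] it preserves a partition of $[N]$ into $n\ge4s+8$ blocks of size $s$;
\item[(ii)] it induces every even permutation of the blocks; and
\item[(iii)] it is transitive on ordered pairs of indices from different blocks.
\end{enumerate}
\end{definition}

The elements of $G$ may also reorder indices within the blocks as they move them.

\begin{theorem}[\textbf{Hoeffding's inequality forces block exchangeability}]\label{thm:rigid}
Let $G\le S_N$ be transitive.
\begin{enumerate}
\item[(a)] If $G$ is block-exchangeable with block size $s$, then $s\le\eta(G)\le8s$.
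\item[(b)] If $\eta(G)\le\sqrt N/(20\log N)$, then $G$ is block-exchangeable.
\item[(c)] In all cases, $\beta/(4\log(10\beta))\le\eta(G)\le4\beta$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:rigid} for the proof. The threshold in (b) is optimal up to the logarithm. Indeed, the action of $S_n$ on pairs has $\eta=O(\sqrt N)$. For $n\ge5$ it is primitive and does not contain the alternating group of degree $N$, so it is not block-exchangeable.

\subsection{Cyclic symmetry}

For the group of cyclic shifts, one pin leaves the trivial subgroup, which has index $N$. So every centered $w$ satisfies
\[
\norm{w}_1/\sqrt{2\log N}\le\sigma_G(w)\le\norm{w}_1 .
\]
The example raised in \cite{CB} thus lies at the opposite extreme from exchangeability. For no choice of weights does cyclic invariance improve the trivial constant $\norm{w}_1$ by more than a factor $\sqrt{2\log N}$.

\section{Applications}\label{sec:appl}

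\subsection{Interaction contrasts in mode-exchangeable tensors}

In Example~\ref{ex:contrast}, the group is $G=S_{N_1}\times\cdots\times S_{N_K}$ and $N=\prod_lN_l$. For a box $A=A_1\times\cdots\times A_K$, write $\norm{W_A}_1=\sum_{i\in A}|W_i|$. The optimal Hoeffding constant turns out to be governed by the densest box.

\begin{corollary}\label{cor:tensor}
Suppose $W$ sums to zero along every mode, and let $\Lambda=\max_A\norm{W_A}_1/\sqrt{\max_l|A_l|}$, over nonempty boxes. Then
\[
\frac{\Lambda}{\sqrt{2\log N}}\le\sigma_G(W)\le2^K\Lambda\sqrt{1+\tfrac14\log N}.
\]
\end{corollary}

The proof, in Appendix~\ref{app:tensor}, also bounds the whole profile. For example, let $K=2$ and $W=I_n-\frac1n\mathbf 1\mathbf 1^\top$. Then $\psi_W(k)\le8\min(k,n)$, and Theorem~\ref{thm:hoeffding} gives the variance proxy $64n$. The norm-based proxy of \cite[Theorem 1]{CB} is at least $n(n-1)$.

\subsection{Sample means under invariant designs}

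In Example~\ref{ex:design}, let $G$ be transitive, and let $S\subseteq[N]$ be a random set of fixed size $\alpha N\geq 1$ whose law is $G$-invariant. Let $Y_1,\dots,Y_N\in\R^{p\times r}$ be fixed responses with mean $\mu$, and let $\hat\mu$ be their mean over $S$. Put $L_Y=\max_i\norm{Y_i-\mu}$. Let $v_Y$ be the larger of the norms of $\frac1N\sum_i(Y_i-\mu)(Y_i-\mu)^\top$ and $\frac1N\sum_i(Y_i-\mu)^\top(Y_i-\mu)$.

\begin{corollary}
Let $m=|S|/\beta(G)$. With probability at least $1-\delta$,
\[
\norm{\hat\mu-\mu}\le8\sqrt{\frac{(1-\alpha)v_Y}{m}\log\frac{p+r}\delta}+\frac{16L_Y}{3m}\log\frac{p+r}\delta .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:bernstein} with $X_i=\mathbf 1\{i\in S\}$ and $f_i(x)=x(Y_i-\mu)/|S|$. Then $Z=\hat\mu-\mu$, $v=(1-\alpha)v_Y/|S|$ and $L\le L_Y/|S|$.
\end{proof}

\section{Discussion}

For any permutation symmetry, the best Hoeffding bound for a weighted sum can be read off from the subgroups, up to a logarithm that is sometimes necessary. Several questions are not settled by our results.

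\begin{description}
\item[A fixed confidence level.] Theorem~\ref{thm:main} identifies the best sub-Gaussian constant, and the resulting tail bound is nearly attained at some level $\delta$. It need not be nearly attained at every level. Finding the worst-case quantile for each $\delta$ remains open.
\item[Constant factors.] By Theorem~\ref{thm:main}(b), $\theta_G(w)$ does not determine $\sigma_G(w)$ up to a constant. Is there a multi-scale refinement that does?
\item[Matrix weights and nonlinear statistics.] Theorem~\ref{thm:bernstein} uses the same factor $\beta(G)$ for all weights. We do not have a version that is near-optimal for each family of matrix weights, nor an analogue of \eqref{eq:main} for general functions with bounded differences.
\end{description}

\appendix

\section{Technical lemmas}

Let $g$ be uniform on $G$. For any fixed $x$, the family $x\circ g$ is $G$-invariant. Conversely, if $X$ is $G$-invariant and independent of $g$, then $X\circ g$ has the law of $X$. By conditioning on $X$, it is therefore enough to prove each upper bound for data of the form $x\circ g$.

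We also use that $\sigma_G$ is a seminorm on centered vectors, by H\"older's inequality. Since $\E\ip{w}{X}=0$ for centered $w$, Hoeffding's lemma gives $\sigma_G(w)\le\norm{w}_1$. Letting $\lambda\to0$ shows that $\sigma_G(w)^2$ is at least the variance of $\ip{w}{X}$ for each invariant $X\in[-1,1]^N$.

\begin{lemma}\label{lem:cond}
Given the restriction of $g$ to $B$, the value $g(i)$ is uniform on the set $g(G_Bi)$, which is determined by that restriction. In particular, $X=x\circ g$ satisfies $\E[X_i\mid g|_B]=(P_{G_B}X)_i$.
\end{lemma}
\begin{proof}
The elements of $G$ that agree with $g$ on $B$ form the coset $gG_B$, and the conditional law is uniform on this coset.
\end{proof}

\begin{lemma}\label{lem:Delta}
Let $\Delta(B)=\sum_{i}(1-|G_Bi|/|Gi|)$. Then $\ell(B)\le\Delta(B)\le2\ell(B)$.
\end{lemma}
\begin{proof}
Suppose a $G$-orbit of size $n$ splits into $G_B$-orbits of sizes $n_1\ge n_2\ge\cdots$. It contributes $n-n_1$ to $\ell(B)$ and $n-\sum_jn_j^2/n$ to $\Delta(B)$. Now use $n_1^2\le\sum_jn_j^2\le nn_1$ and $n-n_1^2/n\le2(n-n_1)$.
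\end{proof}

We need some standard matrix facts, all found in \cite{Tropp}. On symmetric matrices, $\Tr\exp$ is convex and monotone, and the logarithm is operator monotone. For fixed $A$ and random $Y$, Lieb's theorem gives $\E\Tr\exp(A+Y)\le\Tr\exp(A+\log\E e^Y)$. For $M\in\R^{p\times r}$, put
\[
\Phi_\lambda(M)=\Tr\exp\bigg\{\lambda\begin{bmatrix}0&M\\M^\top&0\end{bmatrix}\bigg\}.
\]
For $\lambda>0$ this function is even, convex and at least $e^{\lambda\norm{M}}$.

\begin{lemma}\label{lem:matrix}
\leavevmode
\begin{enumerate}
\item[(a)] If $A$ is fixed, $Y$ is random, both are symmetric and $\norm{Y}\le1$, then for all $t\in\R$,
\[
\E\Tr\exp\{A+t(Y-\E Y)\}\le e^{t^2/2}\Tr\exp A .
\]
\item[(b)] Let $M=\sum_iY_i$, where the $Y_i\in\R^{p\times r}$ are independent and centered with $\norm{Y_i}\le R$. If $\sum_i\E Y_iY_i^\top$ and $\sum_i\E Y_i^\top Y_i$ have norm at most $V$, then
\[
\E\,\Phi_\lambda(M)\le(p+r)\exp\Big\{\frac{\lambda^2V}{2(1-\lambda R/3)}\Big\},\qquad0<\lambda<3/R.
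\]
Any random matrix $M$ obeying this bound has $\Pp\{\norm{M}>\sqrt{2Vu}+Ru/3\}\le(p+r)e^{-u}$ for $u>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By convexity, $e^{tY}\preceq(\cosh t)I+(\sinh t)Y$. Hoeffding's lemma gives $\log(\cosh t+m\sinh t)\le tm+t^2/2$ for $|m|\le1$. Hence $\log\E e^{tY}\preceq t\,\E Y+(t^2/2)I$, and we apply Lieb's theorem. Part (b) is the MGF bound of \cite[Section 6.6]{Tropp}, followed by the Chernoff calculation of \cite[Section 2.4]{BLM}.
\end{proof}

\section{Proofs for Section~\ref{sec:scalar}}

An ordering $i_1,\dots,i_N$ of $[N]$ defines the subgroups $H_j=G_{\{i_1,\dots,i_j\}}$. They decrease from $H_0=G$ to the trivial group $H_N$.

\subsection{Proof of Theorem~\ref{thm:hoeffding}}\label{app:hoeffding}

Given an ordering, signs $\epsilon_j\in\{\pm1\}$ and $c\in[0,\infty)^N$, we call
\begin{equation}\label{eq:atom}
u=\sum_{j=1}^N\epsilon_jc_j\,(I-P_{H_{j-1}})e_{i_j}
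\end{equation}
a \emph{martingale weight} with coefficients $c$. Here $e_i$ is the $i$th coordinate vector. The vector $u$ is centered because $P_GP_H=P_G$ for all $H\le G$.

\begin{lemma}\label{lem:atom}
The bound \eqref{eq:trace} holds with $u$ in place of $w$. In particular, $\sigma_G(u)\le\norm{c}_2$.
\end{lemma}
\begin{proof}
Take $X=x\circ g$, and let $\mathcal F_j$ be generated by $g(i_1),\dots,g(i_j)$. By Lemma~\ref{lem:cond},
\[
\sum_iu_iX_i=\sum_{j=1}^N\epsilon_jc_j\big(X_{i_j}-\E[X_{i_j}\mid\mathcal F_{j-1}]\big).
\]
The $j$th term is $\mathcal F_j$-measurable. Apply Lemma~\ref{lem:matrix}(a) conditionally on $\mathcal F_{j-1}$ for $j=N,\dots,1$.
\end{proof}

For $y\in\R^N$, define the \emph{greedy ordering and signs} as follows. Having chosen $i_1,\dots,i_{j-1}$, let $i_j$ be an unused index that maximizes $|(y-P_{H_{j-1}}y)_i|$. Let $\epsilon_j$ be the sign of that entry, with $\epsilon_j=1$ if it is zero. The entries at used indices vanish, so
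\begin{equation}\label{eq:greedy}
\epsilon_j\ip{(I-P_{H_{j-1}})e_{i_j}}{y}=\norm{y-P_{H_{j-1}}y}_\infty .
\end{equation}

\begin{lemma}\label{lem:greedy}
Let $w$ be centered, and take the greedy ordering and signs for $y$. Suppose $c\in[0,\infty)^N$ satisfies $\norm{P_{H_k}w}_1\le c_1+\cdots+c_k$ for all $k\in[N]$. Then the martingale weight \eqref{eq:atom} satisfies $\ip{w}{y}\le\ip{u}{y}$.
\end{lemma}
\begin{proof}
Let $\omega_j$ be the $\ell_\infty$ distance from $y$ to the $H_j$-invariant vectors. Equivalently, $2\omega_j$ is the largest range of $y$ on an orbit of $H_j$. Then $\omega_0\ge\cdots\ge\omega_N=0$, and $\omega_j\le\norm{y-P_{H_j}y}_\infty$.

We construct $H_j$-invariant vectors $y^{(j)}$ with
\[
\norm{y-y^{(j)}}_\infty\le\omega_j,\qquad\norm{y^{(j)}-y^{(j-1)}}_\infty\le\omega_{j-1}-\omega_j .
\]
Let $y^{(0)}$ be a nearest $G$-invariant vector. Given $y^{(j-1)}$, consider an orbit $O$ of $H_j$. The vector $y^{(j-1)}$ takes a constant value $b$ on $O$. The values of $y$ on $O$ lie in $[b-\omega_{j-1},b+\omega_{j-1}]$ and have range at most $2\omega_j$. They therefore lie in a subinterval of length exactly $2\omega_j$. Define $y^{(j)}$ on $O$ to be its midpoint. Both inequalities follow.

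Now $y^{(N)}=y$, and $\ip{w}{y^{(0)}}=0$ because $w$ is centered. Each difference $y^{(k)}-y^{(k-1)}$ is $H_k$-invariant. Hence
\[
\ip{w}{y}=\sum_{k=1}^N\ip{P_{H_k}w}{y^{(k)}-y^{(k-1)}}
\le\sum_{k=1}^N(c_1+\cdots+c_k)(\omega_{k-1}-\omega_k)=\sum_{j=1}^Nc_j\omega_{j-1}.
\]
By \eqref{eq:greedy}, the last sum is at most $\ip{u}{y}$.
\end{proof}

To prove the theorem, let $\mathcal U$ be the finite set of martingale weights with the given coefficients $c$. The hypothesis of Lemma~\ref{lem:greedy} holds for every ordering, so $\ip{w}{y}\le\max_{u\in\mathcal U}\ip{u}{y}$ for all $y$. By the separating hyperplane theorem, $w$ lies in the convex hull of $\mathcal U$. The left side of \eqref{eq:trace} is convex in $w$, so Lemma~\ref{lem:atom} proves \eqref{eq:trace}. The case $d=1$ and Chernoff's bound give the other claims. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\gamma_j=\sqrt j-\sqrt{j-1}$ and $\kappa=\sqrt{1+\frac14\log N}$. For $j\ge2$, the Cauchy--Schwarz inequality gives $\gamma_j^2\le\int_{j-1}^j\frac{dt}{4t}$. Thus
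\begin{equation}\label{eq:gamma}
\sum_{j\le k}\gamma_j=\sqrt k,\qquad\sum_{j\le N}\gamma_j^2\le\kappa^2,\qquad\kappa\sqrt{2\log N}\le\frac{2+\log N}{\sqrt2}.
\end{equation}

\paragraph{Step 1: The lower bound}
Let $H<G$ and $x=\operatorname{sign}(P_Hw)$. Then $x$ is $H$-invariant, so $\ip{w}{x\circ g}=\ip{P_Hw}{x}=\norm{P_Hw}_1$ whenever $g\in H$. This event has probability $1/[G:H]$. Hence for all $\lambda$,
\[
\lambda\norm{P_Hw}_1-\log[G:H]\le\lambda^2\sigma_G(w)^2/2 .
\]
Optimizing over $\lambda$ gives $\norm{P_Hw}_1^2\le2\sigma_G(w)^2\log[G:H]$, and so $\theta_G(w)\le\sigma_G(w)$.

\paragraph{Step 2: The upper bound}
Since $[G:G_B]\le N^{|B|}$ and $P_Gw=0$, we have
\begin{equation}\label{eq:psitheta}
\psi_w(k)\le\theta_G(w)\sqrt{2k\log N}.
\end{equation}
Apply Theorem~\ref{thm:hoeffding} with $c_j=\theta_G(w)\sqrt{2\log N}\,\gamma_j$ and use \eqref{eq:gamma}. This proves (a).

\paragraph{Step 3: Sharpness}
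Let $q$ be an odd prime and $N=q^2$. Let $G=\mathbb Z_q^q$ act on $[q]\times\mathbb Z_q$ by $(j,b)\mapsto(j,b+g_j)$. With $g$ uniform on $G$, take
\[
w_{j,b}=\frac{\cos(2\pi b/q)}{q\sqrt j},\qquad X_{j,b}=\cos\frac{2\pi(b+g_j)}q .
\]
Then $\ip{w}{X}=\sum_j\cos(2\pi g_j/q)/(2\sqrt j)$ has variance $\sum_{j\le q}1/(8j)$. So $\sigma_G(w)^2\ge\frac18\log q$.

A subgroup $H$ of index $q^k$ acts on each row $\{j\}\times\mathbb Z_q$ either transitively or trivially, and trivially on at most $k$ rows. The vector $P_Hw$ vanishes on the other rows, so $\norm{P_Hw}_1\le\sum_{j\le k}j^{-1/2}\le2\sqrt k$. Hence $\theta_G(w)^2\le2/\log q$, and $\sigma_G(w)/\theta_G(w)\ge\frac14\log q=\frac18\log N$. This proves (b).

\paragraph{Step 4: The algorithm}
Start from $y^0=0$ and let $T=4N^2$. For $t=1,\dots,T$:
\begin{enumerate}
\item Compute the greedy ordering and signs for $y^{t-1}$. Along this ordering, compute $\Psi_t=\max_{k\in[N]}\norm{P_{H_k}w}_1/\sqrt k$.
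\item Let $u^t$ be the martingale weight \eqref{eq:atom} with $c_j=\Psi_t\gamma_j$, and set $y^t=y^{t-1}+w-u^t$.
\end{enumerate}
Return $\hat\sigma=(1+\kappa)\Psi$, where $\Psi=\max_t\Psi_t$. The orbits of a pointwise stabilizer can be found in polynomial time by the Schreier--Sims method \cite{Seress}, so the number of operations is polynomial.

Lemma~\ref{lem:greedy} gives $\ip{w-u^t}{y^{t-1}}\le0$. Since $H_N$ is trivial, $\norm{w}_2\le\norm{w}_1\le\Psi\sqrt N$. Also $\norm{u^t}_2\le\sum_jc_j\le\Psi\sqrt N$. Therefore $\norm{y^t}_2^2\le\norm{y^{t-1}}_2^2+4N\Psi^2$, and
\[
\norm{y^T/T}_1\le\sqrt N\cdot2\Psi\sqrt{N/T}=\Psi .
\]
In the identity $w=T^{-1}\sum_tu^t+y^T/T$ every term is centered. Lemma~\ref{lem:atom} and the triangle inequality give $\sigma_G(w)\le\kappa\Psi+\Psi=\hat\sigma$. Finally, \eqref{eq:psitheta} gives $\hat\sigma\le2\kappa\sqrt{2\log N}\,\theta_G(w)$, and (c) follows from \eqref{eq:gamma}. \qed

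\subsection{Proof of Theorem~\ref{thm:var}}\label{app:var}

The set $\cX$ is $G$-invariant. It is convex, because the square of an average is at most the average of the squares. So $P_H\cX\subseteq\cX$. For the lower bound, choose $x'\in\cX$ with $\ip{P_Hw}{x'}=\norm{P_Hw}_*$ and repeat Step 1 of Appendix~\ref{app:main} with $x=P_Hx'$.

For the upper bound, write $\psi=\psi_{w,\cX}$ and $t_0=\lfloor\log_2N\rfloor$, and set $s^2=2\sum_{t=0}^{t_0}2^{-t}\psi(2^{t+2})^2$. Fix $x\in\cX$ and a probability measure $\nu$ on $G$. Let $D$ be the relative entropy of $\nu$ with respect to the uniform measure, and put $y=\E_{g\sim\nu}[x\circ g]$. We will show that
\begin{equation}\label{eq:transport}
|\ip{w}{y}|\le s\sqrt{2D}.
\end{equation}

\paragraph{Step 1: Greedy pinning in relative entropy}
Let $\nu_i$ be the law of $g(i)$ under $\nu$, and let $\nu_i^H$ be the average of $\nu_l$ over $l\in Hi$. Choose each $i_j$ among the unused indices to maximize $\KL(\nu_i\,\|\,\nu_i^{H_{j-1}})$, and call the maximum $d_j$. Used indices contribute zero, so $d_j$ is also the maximum over all $i$.

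Expand $D$ by the chain rule along $g(i_1),\dots,g(i_N)$. By Lemma~\ref{lem:cond}, the $j$th term is the $\nu$-average of the divergence of the conditional law of $g(i_j)$ from the uniform law on $g(H_{j-1}i_j)$. The $\nu$-averages of these two laws are $\nu_{i_j}$ and $\nu_{i_j}^{H_{j-1}}$. Joint convexity of relative entropy therefore gives
\[
d_1+\cdots+d_N\le D .
\]
For $j>N$, set $d_j=0$ and let $H_j$ be trivial.

\paragraph{Step 2: Approximate invariance of $y$}
For probability vectors $\pi,\pi'$ we have $\sum_l(\sqrt{\pi_l}-\sqrt{\pi'_l})^2\le\KL(\pi\,\|\,\pi')$. The Cauchy--Schwarz inequality then gives
\[
\Big(\sum_lx_l(\pi_l-\pi'_l)\Big)^2\le2\KL(\pi\,\|\,\pi')\sum_lx_l^2(\pi_l+\pi'_l).
\]
Let $z_i=\E_\nu[x_{g(i)}^2]$, so that $z\in\mathcal C$. Take $H=H_{j-1}$, $\pi=\nu_i$ and $\pi'=\nu_i^H$. We obtain
\[
(y-P_Hy)_i^2\le4d_j\cdot\tfrac12(z+P_Hz)_i\qquad\text{for all }i.
\]
Since $\frac12(z+P_Hz)\in\mathcal C$, this shows that $y-P_{H_{j-1}}y\in2\sqrt{d_j}\,\cX$.

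\paragraph{Step 3: Summing over scales}
For $t\ge0$, choose an integer $j_t\in[2^t,2^{t+1})$ that minimizes $d_j$, and put $F_t=H_{j_t-1}$. Then $\sum_t2^td_{j_t}\le D$. The groups $F_t$ decrease from $F_0=G$ to the trivial group $F_{t_0+1}$, and $F_{t+1}$ is obtained from fewer than $2^{t+2}$ pins. Since $P_{F_{t+1}}P_{F_t}=P_{F_t}$ and $P_Gw=0$,
\[
|\ip{w}{y}|=\bigg|\sum_{t=0}^{t_0}\ip{P_{F_{t+1}}w}{y-P_{F_t}y}\bigg|\le2\sum_{t=0}^{t_0}\psi(2^{t+2})\sqrt{d_{j_t}} .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:transport}.

\paragraph{Step 4: Concluding the proof}
By the Gibbs variational principle and \eqref{eq:transport}, for $g$ uniform on $G$,
\[
\log\E e^{\lambda\ip{w}{x\circ g}}=\max_\nu\{\lambda\ip{w}{y}-D\}\le\sup_{D\ge0}\{|\lambda|s\sqrt{2D}-D\}=\lambda^2s^2/2 .
\]
So $\sigma_{G,\cX}(w)\le s$. As in \eqref{eq:psitheta}, $\psi(k)^2\le2k\log N\cdot\theta_{G,\cX}(w)^2$. For $N\ge2$ this gives
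\[
s^2\le16\log N\,(1+\log_2N)\,\theta_{G,\cX}(w)^2\le49\log^2N\cdot\theta_{G,\cX}(w)^2 ,
\]
as required. \qed

\section{Proofs for Section~\ref{sec:matrix}}\label{app:matrix}

Fix $x$ and form the array $a$ of \eqref{eq:array} from $x$. Replacing $x$ by $x\circ g$ changes $a(i,l)$ to $a(i,g(l))$. This leaves $v$, $L$ and the law of the resampled sum unchanged. It therefore suffices to prove both theorems for a fixed array $a$ and
\[
Z=\sum_ia(i,g(i)),\qquad g\text{ uniform on }G.
\]

\subsection{Proof of Theorem~\ref{thm:cx}}

Let $\rho=1/(8\beta)$. For an array $b$, write $\Sigma(b)=\sum_i\xi_ib(i,J_i)$. We will build a uniform $g$ from $(\xi,J)$ in such a way that $g(i)=J_i$ for most selected indices $i$.

\paragraph{Step 1: Ordering the orbits}
For a nonempty union $U$ of $G$-orbits, let $B_U=\{i\in U:\xi_i=1\}$. By Lemma~\ref{lem:Delta},
\[
\sum_{i\in U}\E\Big[1-\frac{|G_{B_U}i|}{|Gi|}\Big]\le2\beta\,\E|B_U|=\frac{|U|}4 .
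\]
The summand is constant on each orbit, so it is at most $1/4$ on some orbit in $U$. Starting from $U=[N]$, place such an orbit last, remove it from $U$, and repeat. This orders the orbits as $O_1,\dots,O_m$ so that, with $U_k=O_1\cup\dots\cup O_k$,
\begin{equation}\label{eq:order}
\E\,|G_{B_{U_k}}i|\ge\tfrac34|Gi|\qquad\text{for all }i\in O_k .
\end{equation}

\paragraph{Step 2: The coupling}
Visit the orbits in this order, and visit the indices in each orbit in an independent uniformly random order. \emph{Accept} $i$ if $\xi_i=1$ and some element of $G$ sends $l$ to $J_l$ for $l=i$ and for all previously accepted $l$. At the end, draw $g$ uniformly among the elements that send $l$ to $J_l$ for all accepted $l$. Put $T_i=g^{-1}(J_i)$.

For $h\in G$, replacing each $J_i$ by $h(J_i)$ preserves the law of the inputs and the set of accepted indices. It replaces $g$ by $hg$ and leaves $T$ unchanged. So $(hg,\xi,T)$ has the law of $(g,\xi,T)$. Hence $g$ is uniform on $G$ and independent of $(\xi,T)$.

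Let $Q(i,k)=\Pp\{T_i=k\mid\xi_i=1\}$. This is a stochastic matrix, and $Q(i,k)=0$ unless $k\in Gi$. Relabeling all indices by $h\in G$ preserves the law of the construction, so $Q(h(i),h(k))=Q(i,k)$. The column sums of $Q$ are then constant on each orbit, and so $Q$ is doubly stochastic.

Let $i\in O_k$, and let $A$ be the set accepted before $i$ is visited. Then $A\subseteq B_{U_k}$, and the history before that visit is independent of $(\xi_i,J_i)$. The elements that satisfy the constraints on $A$ form a coset $g_0G_A$. If $\xi_i=1$, then $i$ is accepted exactly when $J_i\in g_0(G_Ai)$, and acceptance implies $T_i=i$. By \eqref{eq:order},
\[
Q(i,i)\ge\E|G_Ai|/|Gi|\ge3/4 .
\]

\paragraph{Step 3: Inverting $Q$}
Let $Q$ act on the second argument of an array, by $(Qb)(i,l)=\sum_kQ(l,k)b(i,k)$. Using $J_i=g(T_i)$, independence, and the invariance of $Q$,
\[
\E[\Sigma(b)\mid g]=\rho\sum_{i,k}Q(i,k)\,b(i,g(k))=\rho\sum_i(Qb)(i,g(i)).
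\]
By Step 2, $R=4Q-3I$ is doubly stochastic and preserves the orbits. Thus $Q=\frac34(I+\frac13R)$ is invertible, with
\[
Q^{-1}=2\sum_{t\ge0}\alpha_t(-1)^tR^t,\qquad\alpha_t=\tfrac23\,3^{-t},\qquad\sum_{t\geq0}\alpha_t=1 .
\]
Taking $b=Q^{-1}a$ gives $Z=\rho^{-1}\E[\Sigma(Q^{-1}a)\mid g]$. Since $\Phi$ is convex and even, and $2/\rho=16\beta$,
\[
\E\,\Phi(Z)\le\sum_{t\ge0}\alpha_t\,\E\,\Phi\big(16\beta\,\Sigma(R^ta)\big).
\]

\paragraph{Step 4: Concluding the proof}
Fix $t$. Given $(\xi,J)$, draw $J_i'$ from $R^t(J_i,\cdot)$, independently for each $i$. Then
\[
\Sigma(R^ta)=\E\Big[\sum_i\xi_ia(i,J_i')\ \Big|\ \xi,J\Big].
\]
Because $R^t$ is doubly stochastic on each orbit, $(\xi,J')$ has the law of $(\xi,J)$. By Jensen's inequality, $\E\,\Phi(16\beta\,\Sigma(R^ta))\le\E\,\Phi(16\beta\,\Sigma(a))$, and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:bernstein}}

The matrices $Y_i=16\beta\,\xi_ia(i,J_i)$ are independent and centered. They satisfy the hypotheses of Lemma~\ref{lem:matrix}(b) with $R=16\beta L$ and $V=(16\beta)^2\rho v=32\beta v$. Theorem~\ref{thm:cx} with $\Phi=\Phi_\lambda$ transfers the MGF bound of that lemma to $Z$. Its tail bound with $u=\log((p+r)/\delta)$ is the claim. \qed

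\section{Proofs for theoretical implications and applications}

\subsection{Proof of Corollary~\ref{cor:eta}}\label{app:eta}

Let $w$ be centered. For $0<t\le N$, let $w^*(t)$ be the $\lceil t\rceil$th largest of the $|w_i|$, and put $w^*(t)=0$ for $t>N$. Let $|B|\le k$, and let $E$ be the set of $\ell(B)\le\beta k$ indices that remain in Definition~\ref{def:beta}. Within a $G$-orbit $O$, the sum of $w$ over the removed $G_B$-orbit is minus its sum over $E\cap O$. Hence
\[
\norm{P_{G_B}w}_1\le2\sum_{i\in E}|w_i|\le2\int_0^{\beta k}w^*(t)\,dt .
\]
Apply Theorem~\ref{thm:hoeffding} with $c_j=2\int_{\beta(j-1)}^{\beta j}w^*(t)\,dt$. The Cauchy--Schwarz inequality gives $\norm{c}_2^2\le4\beta\norm{w}_2^2$, which proves the upper bound.

For the lower bound, choose $B$ with $\ell(B)=\beta|B|$. Let $x$ assign an independent uniform sign to each orbit of $G_B$, and put $w=x-P_Gx$. Then $\E\norm{w}_2^2=\Delta(B)$. By Lemma~\ref{lem:Delta}, we can fix the signs so that $\norm{w}_2^2\ge\beta|B|$. The vector $w$ is centered and $G_B$-invariant, and $\norm{w}_1\ge\ip{w}{x}=\norm{w}_2^2$. Theorem~\ref{thm:main}(a) now gives
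\[
\sigma_G(w)^2\ge\frac{\norm{w}_2^4}{2|B|\log N}\ge\frac{\beta}{2\log N}\norm{w}_2^2 ,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

\paragraph{Step 1: Block exchangeability gives $\eta\ge s$}
Let $X$ equal $1$ on a uniformly random set of $\lfloor n/2\rfloor$ blocks and $-1$ elsewhere. It is $G$-invariant, and its average $\bar X$ is a constant with $|\bar X|\le1/n$. For a centered $w\neq0$ that is constant on blocks, the variance formula for sampling without replacement gives
\[
\operatorname{Var}\ip{w}{X}=s\norm{w}_2^2\cdot\frac n{n-1}(1-\bar X^2)\ge s\norm{w}_2^2 .
\]

\paragraph{Step 2: Block exchangeability gives $\beta\le2s$}
Call a group \emph{rigid} if each of its actions on at most $s$ points is trivial. A group generated by rigid subgroups is rigid. For a set $J$ of at least $s+5$ blocks, let $M_J$ be the subgroup of $G$ that maps every block outside $J$ to itself. Let $R_J$ be the largest rigid subgroup of $M_J$. It fixes every index outside $\bigcup J$. Also, $R_J\le R_{J'}$ when $J\subseteq J'$, and $gR_Jg^{-1}=R_{gJ}$ for $g\in G$.

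We claim that $R_J$ induces every even permutation of $J$. By (ii), we can choose a minimal subgroup $R\le M_J$ that induces exactly $\Alt(J)$. Suppose $R$ is not rigid. Then it has a proper subgroup of index at most $s$, whose image in $\Alt(J)$ has index at most $s<|J|$. Since $|J|\ge5$, that image is all of $\Alt(J)$, which contradicts minimality. So $R\le R_J$, as claimed.

It follows that each orbit of $R_J$ in $\bigcup J$ meets every block of $J$. By (ii), the number of these orbits depends only on $m=|J|$. Call it $o(m)$. It lies in $\{1,\dots,s\}$ and is nonincreasing in $m$. Hence $o(m)=o(m+1)$ for some $m$ with $s+5\le m\le2s+4$. For $J\subset J'$ of sizes $m$ and $m+1$, the orbits of $R_J$ in $\bigcup J$ are then exactly the intersections with $\bigcup J$ of the orbits of $R_{J'}$ in $\bigcup J'$.

Take indices $i,i'$ in different blocks, and an $m$-set $J$ containing both blocks. Whether $i$ and $i'$ share an $R_J$-orbit does not change when another block of $J$ is exchanged for a new one, as we see by comparing both sets with their union. So this relation does not depend on $J$. It is $G$-invariant and holds for some pair, so by (iii) it holds for all pairs in different blocks. Thus $o(m)=1$, and $R_J$ is transitive on $\bigcup J$ whenever $|J|\ge2s+4$.

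If $|B|\le n-2s-4$, let $J$ consist of the blocks that miss $B$. Then $G_B\ge R_J$ has an orbit containing $\bigcup J$, so $\ell(B)\le s|B|$. Otherwise $|B|\ge n/2$ by (i), and $\ell(B)\le sn\le2s|B|$. Hence $\beta\le2s$. Together with Step 1 and Corollary~\ref{cor:eta}, this proves (a).

\paragraph{Step 3: If $\beta\le\sqrt N/10$, then $G$ is block-exchangeable}
Note that $N\ge100$, since $\beta\ge1$. For each $i$, the stabilizer $G_{\{i\}}$ has an orbit of size at least $N-\beta$. Let $\Gamma(i)$ be its complement. Then $i\in\Gamma(i)$ and $\Gamma(g(i))=g\Gamma(i)$, so these sets have a common size $s\le\beta$.

Suppose $j\in\Gamma(i)$ and $l\in\Gamma(j)$. Then
\[
|G_{\{i\}}l|\le[G_{\{i\}}:G_{\{i,j\}}]\cdot|G_{\{i,j\}}l|\le s^2<N-s,
\]
so $l\in\Gamma(i)$. Thus $\Gamma(j)=\Gamma(i)$, and the sets $\Gamma(i)$ form a $G$-invariant partition. The number of blocks is $n=N/s\ge10\sqrt N\ge100s$, which gives (i). Property (iii) holds by the definition of $\Gamma(i)$.

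By (iii), the group $\bar G$ induced on the blocks is $2$-transitive, and hence primitive. To bound its order from below, choose indices $i_t$ for $1\le t\le\lfloor5\sqrt N\rfloor+1$, with $i_t$ in a largest orbit of $G_{\{i_1,\dots,i_{t-1}\}}$. This orbit has at least $N-\beta(t-1)\ge N/2$ elements, so it meets at least $n/2$ blocks. The block of $i_t$ therefore has at least $n/2$ images under the subgroup of $\bar G$ that fixes the blocks of $i_1,\dots,i_{t-1}$. By the orbit--stabilizer theorem,
\[
|\bar G|\ge(n/2)^{5\sqrt N}\ge n^{5\sqrt n/2}>50\,n^{\sqrt n}.
\]
Mar\'oti \cite[Corollary 1.1]{Maroti} proved that a primitive group of degree $n$ that does not contain the alternating group has order less than $50\,n^{\sqrt n}$. This gives (ii).

\paragraph{Step 4: Concluding the proof}
Under the hypothesis of (b), Corollary~\ref{cor:eta} gives $\beta\le2\eta\log N\le\sqrt N/10$, so Step 3 applies. In (c), only the lower bound remains to be proved. If $\beta\le\sqrt N/10$, Steps 1--3 give $\eta\ge s\ge\beta/2$. Otherwise $\log N<2\log(10\beta)$, and we apply Corollary~\ref{cor:eta}. \qed

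\subsection{Proof of Corollary~\ref{cor:tensor}}\label{app:tensor}

For a nonempty set $B$ of indices, let $A_l$ be its projection onto mode $l$, and let $A=\prod_lA_l$. Then $\max_l|A_l|\le|B|$, and every nonempty box arises from some $B$ with $|B|=\max_l|A_l|$.

An orbit of $G_B$ is a product whose $l$th factor is either a single element of $A_l$ or the complement $A_l^c$. Since $W$ sums to zero along each mode, replacing a factor $A_l^c$ by $A_l$ only changes the sign of the sum of $W$ over the product. Fix the set of modes that carry a complement. After these replacements, the orbits of this type become disjoint subsets of $A$, so together they contribute at most $\norm{W_A}_1$. There are at most $2^K$ types, and the type with no complement contributes exactly $\norm{W_A}_1$. Therefore
\[
\norm{W_A}_1\le\norm{P_{G_B}W}_1\le2^K\norm{W_A}_1 .
\]
The lower bound now follows from Theorem~\ref{thm:main}(a) and $[G:G_B]\le N^{|B|}$. The upper bound follows from Theorem~\ref{thm:hoeffding} with $c_j=2^K\Lambda\gamma_j$, together with \eqref{eq:gamma}. \qed

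\end{document}
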